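# Online learning with unknown kernel losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study full information online learning with kernel losses when the player is not told the kernel. Under polynomial eigendecay $\mu_j\le Cj^{-\beta}$ with bounded eigenfunctions, we determine the minimax regret up to constant factors for every $\beta>1$, horizon $n$ and number of actions $N$. Let $m=\min\{n,\lfloor\log_2N\rfloor\}$. The regret is of order $\sqrt n\sum_{j\le m}j^{1/2-\beta}$ against a rank-one adversary, and $(n\sum_{j\le m}j^{1-\beta})^{1/2}$ against an adversary who plays in the unit ball of the Hilbert space. So the $\sqrt n$ rate available with a known kernel survives exactly when $\beta>3/2$ in the first case and $\beta>2$ in the second. The lower bounds are matched by an algorithm that builds a proxy kernel from the observed losses. We also show that exponential weights has worst-case regret of order $n^{\beta/(2\beta-1)}$, even with the best prior and step size for a known kernel.

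## 1 Introduction

In online learning with kernel losses (Pacchiano, Chatterji and Bartlett, 2018), a player repeatedly picks an action $a_t\in\mathcal A$ and pays $\langle\Phi(a_t),w_t\rangle_{\mathcal H}$. Here $\Phi$ is the feature map of a kernel $\mathcal K$, and an adversary chooses $w_t$ in the associated reproducing kernel Hilbert space $\mathcal H$. The player's aim is small regret relative to the best fixed action.

For full information feedback, Pacchiano et al. analyze algorithms of two kinds. Follow the regularized leader and conditional gradient compute inner products in $\mathcal H$, and have regret $O(\sqrt n)$ and $O(n^{3/4})$. Exponential weights reads only the values of past losses. Their Section 3.1 states the bound $O(\sqrt{n\log \mathrm{vol}(\mathcal A)})$ for it, for every bounded kernel. If that bound held, the player would not need to know the kernel, and eigendecay would matter only under bandit feedback.

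We show that no algorithm has such a guarantee without knowing the kernel, and we find what is possible instead. The answer is governed by the eigendecay. With $m=\min\{n,\lfloor\log_2|\mathcal A|\rfloor\}$, the minimax regret has the following order.

| Adversary | Threshold $\beta_*$ | $1<\beta<\beta_*$ | $\beta=\beta_*$ | $\beta>\beta_*$ |
|---|---|---|---|---|
| Rank-one | $3/2$ | $\sqrt n\,m^{3/2-\beta}$ | $\sqrt n\,\log(2m)$ | $\sqrt n$ |
| Unit ball | $2$ | $\sqrt n\,m^{1-\beta/2}$ | $\sqrt{n\log(2m)}$ | $\sqrt n$ |

Above the threshold, an unknown kernel costs a constant factor, however many actions there are. Below it, the regret can be as large as $n^{2-\beta}$ and $n^{(3-\beta)/2}$ respectively.

### 1.1 Related Work

The model, the rank-one adversary and the eigendecay conditions come from Pacchiano et al. (2018). Their conference version (Chatterji et al., 2019) adds a bandit lower bound. Iwazaki (2026) and Zhang et al. (2026) give near-optimal bandit algorithms for standard kernels. These works assume that the kernel is known.

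The closest earlier work concerns experts with a hidden embedding. Hazan et al. (2016) proved an upper bound $O(r\sqrt n)$ and a lower bound $\Omega(\sqrt{rn})$ for loss matrices of rank $r$. Koren and Livni (2017) improved the upper bound to $\tilde O(\sqrt{rn})$. Both upper bounds need exact low rank. Hazan et al. also asked whether a bounded max-norm suffices for regret $O(\sqrt n)$. Our loss matrices have bounded max-norm, and we locate the decay at which such a bound starts to hold.

For matrices within $\epsilon$ of rank $r$, Cohen and Mannor (2017) obtain $\tilde O(\epsilon n+(c/\epsilon)^r+\sqrt{(c/\epsilon)^rn})$. Under polynomial eigendecay this gives $n/\mathrm{polylog}(n)$. Foster et al. (2017) treat approximate rank in a supervised variant, with bounds that carry factors of $\log N$. For our classes, we know of no earlier upper bound $n^{1-\Omega(1)}$ that is independent of $N$, and of no published lower bound beyond $\sqrt n$.

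Several ingredients of our proofs are borrowed.

- Repeatedly splitting the set of good actions is the device used for branching experts by Gofer et al. (2013), and by Cohen and Mannor (2017). Blocks of random signs along a tree appear in Ben-David et al. (2009).
- Factoring triangular matrices is a classical topic (Kwapień and Pełczyński, 1970).
- Sampling in proportion to a squared residual comes from low-rank approximation in a known Euclidean norm (Deshpande et al., 2006; Bhaskara et al., 2019).
- Our determinant count is related to arguments for greedy reduced bases (DeVore et al., 2013) and the eluder dimension (Russo and Van Roy, 2013).
- The lower bound for exponential weights adapts the two-adversary argument of Audibert et al. (2011).

#### Contributions

We prove the lower bounds in the table by running branching games at all dyadic scales inside one kernel. We match them with an algorithm that passes each loss through a cascade of dictionaries. Its analysis loses no logarithmic factor, which lets us settle the critical exponents too. Finally, we determine the worst-case regret of optimally tuned exponential weights. For every $\beta>1$ it is polynomially larger than that of our algorithm, even though the tuning may use the kernel.

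#### Organization of the Paper

Section 2 states the lower bounds and Section 3 gives the matching algorithm. Section 4 treats exponential weights. The proofs are in the appendix.

### 1.2 Notation, main definitions and setting

**Definition 1 (Kernel class).** Fix $C>0$, $\beta>1$ and $\mathcal B\ge2$. The class $\mathfrak K$ consists of the kernels
$$\mathcal K(x,y)=\sum_j\mu_j\phi_j(x)\phi_j(y),\qquad x,y\in[0,1],$$
where $(\phi_j)$ is a finite or infinite orthonormal system of continuous functions in $L_2[0,1]$, $|\phi_j|\le\mathcal B$, and $0<\mu_j\le Cj^{-\beta}$.

We fix the domain and the measure to make the lower bounds concrete. The upper bounds use neither, and they do not use orthonormality.

The action set $\mathcal A\subseteq[0,1]$ is compact and has $N\in\{2,3,\dots,\infty\}$ elements. Throughout,
$$m=\min\{n,\lfloor\log_2N\rfloor\}.$$
Before play, the adversary chooses $\mathcal K\in\mathfrak K$ and $w_1,\dots,w_n\in\mathcal H$. A *rank-one* adversary must take $w_t=\Phi(y_t)$ with $y_t\in[0,1]$. A *unit ball* adversary must have $\|w_t\|_{\mathcal H}\le1$.

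In round $t$ the player draws $a_t\in\mathcal A$ and then sees $\ell_t(a)=\langle\Phi(a),w_t\rangle_{\mathcal H}$ for all $a\in\mathcal A$. The player knows $n$, $\mathcal A$ and the class $\mathfrak K$, but not $\mathcal K$.

**Definition 2 (Minimax regret).** The expected regret is
$$\mathcal R_n=\mathbb E\sum_{t=1}^n\ell_t(a_t)-\min_{a\in\mathcal A}\sum_{t=1}^n\ell_t(a).$$
Its minimax values against the two adversaries are $\mathcal R_n^{\rm one}(\mathcal A)$ and $\mathcal R_n^{\rm ball}(\mathcal A)$.

We write $\|f\|_\infty=\max_{a\in\mathcal A}|f(a)|$, and $f(p)=\int f\,dp$ for a signed measure $p$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $(C,\beta,\mathcal B)$.

## 2 Lower Bounds

Our main lower bound holds for every finite action set.

**Theorem 3 (Proof in Appendix A.1).** For every finite $\mathcal A$ and every $n\ge1$,
$$\mathcal R_n^{\rm one}(\mathcal A)\gtrsim\sqrt n\sum_{j=1}^mj^{1/2-\beta},\qquad 
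\mathcal R_n^{\rm ball}(\mathcal A)\gtrsim\Big(n\sum_{j=1}^mj^{1-\beta}\Big)^{1/2}.$$

To see where $3/2$ comes from, divide time into $P$ phases. In each phase the surviving actions split into two halves with opposite random losses of size $\epsilon$, and the luckier half survives. This forces regret of order $\epsilon\sqrt{Pn}$.

In hindsight the loss matrix is triangular up to column signs, and its Fourier coefficients are $O(\epsilon/j)$ for $j\lesssim P$. They fit under the spectrum $j^{-\beta}$ when $\epsilon\asymp P^{1-\beta}$. So scale $P$ contributes $\sqrt n\,P^{3/2-\beta}$. The proof shows that all dyadic scales fit at once.

In Theorem 3 the player sees each loss at finitely many points. Seeing it on the whole domain does not lower the exponent of $n$.

**Theorem 4 (Proof in Appendix A.2).** For $\mathcal A=[0,1]$ and every $n\ge1$,
$$\mathcal R_n^{\rm one}(\mathcal A)\gtrsim\sqrt n+n^{2-\beta},\qquad 
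\mathcal R_n^{\rm ball}(\mathcal A)\gtrsim\sqrt n+n^{(3-\beta)/2}.$$
The bound $n^{2-\beta}$ holds even if the eigenvalues and the points $y_1,\dots,y_n$ are announced in advance.

Here the Mercer measure is uniform on $\mathcal A$, and the adversary's points lie in $\mathcal A$. The hard kernels depend on $n$ and oscillate rapidly. Some such behavior is necessary, since a polynomial bound on the Lipschitz constant would allow regret $O(\sqrt{n\log n})$ on a grid.

## 3 A Matching Algorithm

In this section $\mathcal A$ is any compact metric space with at least two points, and the losses are any continuous functions.

### 3.1 Construction of the proxy kernel

Kernel principal component analysis is unavailable because we cannot evaluate $\mathcal K$. We build a proxy from the losses instead, using only the supremum norm.

Let $\Lambda=256$, and let $L$ be the least positive integer with $\Lambda^L\ge m$. Given $s_0>0$, put $s_k=s_0\Lambda^{-k}$. Each level $k\in\{1,\dots,L\}$ keeps a *dictionary* $D_k$, a list of functions on $\mathcal A$ that starts empty. We write $D_ku$ for the linear combination of its entries with coefficients $u$.

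> **Function Update$(\ell_t)$**
>
> Set $r_{t,1}=\ell_t$. For $k=1,\dots,L$:
> 1. Compute $g_{t,k}=\min_u\big(\|u\|_2^2+\|r_{t,k}-D_ku\|_\infty^2\big)^{1/2}$ and the minimizer $u$.
> 2. With a fresh coin, draw $I_{t,k}\in\{0,1\}$ with mean $\min\{1,g_{t,k}^2/s_k^2\}$.
> 3. If $I_{t,k}=0$, set $u_{t,k}=u$ and $r_{t,k+1}=r_{t,k}-D_ku$.
> 4. If $I_{t,k}=1$, append $r_{t,k}/g_{t,k}$ to $D_k$, and set $u_{t,k}=0$ and $r_{t,k+1}=0$.

Each level explains what it can and passes on the remainder. Occasionally it stores a function that it explained badly. The proxy kernel after round $t$ is
$$\hat{\mathcal K}_t(x,y)=\sum_{k=1}^Ls_k\sum_{d\in D_k}d(x)d(y),\qquad \hat{\mathcal K}_0=0.$$

### 3.2 Algorithm and Regret Bound

For a probability measure $p$ on $\mathcal A$, define
$$\Omega_t(p)=\iint\hat{\mathcal K}_t\,dp\,dp+s_L\,\mathrm{KL}(p\,\|\,\mathrm{uniform}).$$
The entropy term is included only if $m<n$, in which case $\mathcal A$ is finite.

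> **Algorithm 1: Follow the leader with a learned kernel**
>
> Input: $\mathcal A$, $n$, $s_0$. For $t=1,\dots,n$:
> 1. Choose $p_t\in\arg\min_p\big\{\sum_{i<t}\ell_i(p)+\Omega_{t-1}(p)\big\}$.
> 2. Play $a_t\sim p_t$ and observe $\ell_t$.
> 3. Call Update$(\ell_t)$.

The regret depends on how well the losses can be approximated in hindsight.

**Definition 5 (Tail energy).** Let $\mathcal E_j$ be the infimum of $(\sum_t\|v_t\|^2)^{1/2}$ over all decompositions
$$\ell_t(a)=h_t(a)+\langle\Psi(a),v_t\rangle,\qquad t=1,\dots,n.$$
Here $h_1,\dots,h_n$ span a space of dimension at most $j$, and $\Psi$ maps $\mathcal A$ continuously into the unit ball of a Hilbert space. Put
$$\Gamma=\sum_{j=0}^{m-1}\frac{\mathcal E_j}{\sqrt{j+1}}.$$

The sequence $\mathcal E_j$ is nonincreasing, $\mathcal E_n=0$, and $\mathcal E_0^2\ge\sum_t\|\ell_t\|_\infty^2$. It follows that $m\mathcal E_m^2\le\Gamma^2$.

**Theorem 6 (Proof in Appendix B.1).** There is an absolute constant $c$ such that, for every loss sequence with $\sum_t\|\ell_t\|_\infty^2\le s_0^2$, Algorithm 1 satisfies
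$$\mathcal R_n\le c\Big(\Gamma+s_0+\frac{m\mathcal E_m^2}{s_0}\Big).$$
In particular, $\mathcal R_n\le3cs_0$ whenever $s_0\ge\Gamma$.

For losses with an expansion in bounded functions, $\Gamma$ has a simple bound.

**Proposition 7 (Proof in Appendix B.2).** If $\ell_t=\sum_j\theta_{t,j}\phi_j$, where the $\phi_j$ are continuous and $|\phi_j|\le\mathcal B$, then
$$\Gamma\le2\mathcal B\sum_j\sqrt{\min\{j,m\}}\,\Big(\sum_t\theta_{t,j}^2\Big)^{1/2}.$$
Consequently, for any summable spectrum,
$$\Gamma\le2\mathcal B^2\sqrt n\sum_j\mu_j\sqrt{\min\{j,m\}}\quad\text{(rank-one)},$$
$$\Gamma\le2\mathcal B\Big(n\sum_j\mu_j\min\{j,m\}\Big)^{1/2}\quad\text{(unit ball)}.$$

Without the factors $\sqrt{\min\{j,m\}}$, the first bound is the one that diagonal AdaGrad (Duchi et al., 2011) achieves when the $\phi_j$ are known. Taking $s_0$ from Proposition 7 gives the table in the introduction.

**Corollary 8 (Proof in Appendix B.2).** For every $\beta>1$, every $n\ge1$ and every finite $\mathcal A$,
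$$\mathcal R_n^{\rm one}(\mathcal A)\asymp\sqrt n\sum_{j=1}^mj^{1/2-\beta},\qquad 
\mathcal R_n^{\rm ball}(\mathcal A)\asymp\Big(n\sum_{j=1}^mj^{1-\beta}\Big)^{1/2}.$$
The upper bounds also hold for infinite $\mathcal A$. Hence Theorem 4 is tight for $\beta\ne3/2$ and $\beta\ne2$ respectively.

**Remark 9.** If $m=n$, then $\mathcal E_m=0$. The choice $s_0=\mathcal G^2\sqrt n$, where $\mathcal G^2$ bounds the losses, then attains these rates without knowledge of $\beta$ or of the type of adversary. The upper bounds in Corollary 8 also extend to adaptive adversaries. Indeed, averaging $p_t$ over the coins gives a deterministic function of past losses, and its regret obeys the bound on every admissible sequence.

## 4 Application: Exponential Weights

Exponential weights with prior $\pi$ and step size $\eta>0$ plays $p_t\propto\pi\exp(-\eta\sum_{i<t}\ell_i)$.

With a uniform prior and a step size depending only on $n$, $\mathcal A$ and a norm bound, it does not use the kernel. So Theorem 4, rescaled to an interval of any length, contradicts the bound $O(\sqrt{n\log\mathrm{vol}(\mathcal A)})$ as soon as $\beta<3/2$. No other finite function of $\mathcal A$ can replace the volume term. The proof in Pacchiano et al. (2018) bounds $\int_{\mathcal A}\exp(-\eta\sum_t\ell_t)$ below by the largest value of the integrand. That step is valid for counting measure but not for Lebesgue measure.

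One could try to repair the bound by fitting the prior to the kernel. The next theorem shows how much this achieves.

**Theorem 10 (Proof in Appendix C).** Consider a rank-one adversary and $n\ge2$.

1. There are a finite $\mathcal A$ and a kernel in $\mathfrak K$ such that, for every $\pi$ and $\eta$, some loss sequence forces $\mathcal R_n\gtrsim n^{\beta/(2\beta-1)}$.
2. For every $\mathcal A$ and every kernel in $\mathfrak K$, some $\pi$ and $\eta$ guarantee $\mathcal R_n\lesssim n^{\beta/(2\beta-1)}$.

For every $\beta>1$ we have $\beta/(2\beta-1)>\max\{1/2,2-\beta\}$. So Algorithm 1 has a strictly smaller exponent.

## 5 Conclusions

For finite action sets and polynomial eigendecay, Corollary 8 determines the price of an unknown kernel up to constants. Two questions remain when the player sees each loss on the entire support of the Mercer measure. For $\mathcal A=[0,1]$, our bounds differ by a factor $\log n$ at $\beta=3/2$ (rank-one) and $\sqrt{\log n}$ at $\beta=2$ (unit ball). For a finite $\mathcal A$ that itself carries the uniform Mercer measure, our upper bounds apply, but we have not shown that their dependence on $N$ is optimal.

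## References

- J.-Y. Audibert, S. Bubeck and G. Lugosi. Minimax policies for combinatorial prediction games. COLT, 2011.
- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- A. Bhaskara, S. Lattanzi, S. Vassilvitskii and M. Zadimoghaddam. Residual based sampling for online low rank approximation. FOCS, 2019.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- N. Chatterji, A. Pacchiano and P. Bartlett. Online learning with kernel losses. ICML, 2019.
- A. Cohen and S. Mannor. Online learning with many experts. arXiv:1702.07870, 2017.
- A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.
- R. DeVore, G. Petrova and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*, 2013.
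- J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- D. Foster, A. Rakhlin and K. Sridharan. ZigZag: A new approach to adaptive online learning. COLT, 2017.
- E. Gofer, N. Cesa-Bianchi, C. Gentile and Y. Mansour. Regret minimization for branching experts. COLT, 2013.
- E. Hazan, T. Koren, R. Livni and Y. Mansour. Online learning with low rank experts. COLT, 2016.
- S. Iwazaki. Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299, 2026.
- T. Koren and R. Livni. Affine-invariant online optimization and the low-rank experts problem. NeurIPS, 2017.
- S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 1970.
- A. Pacchiano, N. Chatterji and P. Bartlett. Online learning with kernel losses. arXiv:1802.09732, 2018.
- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
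- Y.-J. Zhang, H. Qiu, J. Scarlett and K. Jamieson. Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585, 2026.

# Appendix

### Organization of the Appendix and Roadmap of the Proof

Appendix A proves the lower bounds. Each proof describes a hard loss matrix, factors it with Lemma 11, and turns the factors into eigenfunctions with Lemma 12. Appendix B bounds the regret of Algorithm 1 by a weighted sum of dictionary sizes. The main step is Lemma 14, which bounds these sizes by estimating one determinant in two ways. Appendix C treats exponential weights.

## A Lower Bounds

### A.1 Proof of Theorem 3

**Step 1: The losses.** Let $\mathcal P=\{1,2,4,\dots,2^H\}$, where $H$ is the largest integer with $2^{H+1}-1\le m$. Then $m/4<2^H\le m$. Since $2^m\le N$, we can label each action $a$ with strings $z^P(a)\in\{\pm1\}^P$, one for each $P\in\mathcal P$, so that every combination of strings occurs.

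Draw independent uniform signs $\xi_t^P$. For each $P$, split the first $P\lfloor n/P\rfloor$ rounds into $P$ consecutive phases of equal length. Let $\zeta_i^P$ be the sign of the sum of $\xi^P_t$ over phase $i$, with $\mathrm{sign}(0)=1$. For $t$ in phase $i$, put
$$h_t^P(a)=-\xi_t^P\,z_i^P(a)\,\mathbf 1\{z^P_{<i}(a)=\zeta^P_{<i}\}.$$
In leftover rounds put $h_t^P=0$. The loss is $\ell_t=\sum_P\epsilon_Ph_t^P$, with deterministic $\epsilon_P>0$ chosen in Step 4.

The losses before round $t$ are functions of the signs drawn before round $t$. Given those signs, every $\ell_t(a)$ has mean zero. So every player has expected loss zero.

Now consider an action with $z^P=\zeta^P$ for all $P$. Over each phase, its total of $h^P_t$ is minus the absolute value of the sum of that phase's signs. By Khintchine's inequality, a sum of $b$ uniform signs has expected absolute value at least $\sqrt{b/2}$. Averaged over the signs, the regret is therefore at least
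$$\sum_P\epsilon_PP\sqrt{\lfloor n/P\rfloor/2}\ \ge\ \frac{\sqrt n}2\sum_P\epsilon_P\sqrt P.\tag{1}$$
It remains to realize every outcome of the signs by a kernel in $\mathfrak K$. The kernel may depend on all the signs, because they are drawn before play.

**Step 2: Factorization.** Let $\iota_P(a)\in\{0,\dots,P\}$ be the length of the longest common prefix of $z^P(a)$ and $\zeta^P$. For $t$ in phase $i$,
$$h^P_t(a)=-\xi_t^P\zeta_i^P\,\chi(\iota_P(a)-i),\qquad 
\chi(v)=\begin{cases}1&v\ge0,\\-1&v=-1,\\0&v\le-2.\end{cases}$$
On the cycle $\{-P,\dots,P-1\}$, the function $\chi$ has total variation $4$. Lemma 11 gives
$$\ell_t(a)=\sum_{P\in\mathcal P}\sum_{j=1}^{2P+1}\theta_{t,P,j}\,x_{P,j}(a),\qquad |x_{P,j}(a)|\le1,\quad|\theta_{t,P,j}|\le\frac{6\epsilon_P}j.\tag{2}$$

**Step 3: The spectrum.** Let $\gamma=(1+\beta)/2$, so that $1<\gamma<\beta$. Put $\omega_{P,j}=P^{-\beta}(P/j)^\gamma$. For $x>0$, the inequality $\omega_{P,j}\ge x^{-\beta}$ is equivalent to $j\le x(x/P)^{\beta/\gamma-1}$. The number of pairs that satisfy it is at most
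$$\sum_{P\le x}3P+\sum_{P>x}x(x/P)^{\beta/\gamma-1}\le\kappa x,\qquad \kappa=6+\frac1{1-2^{1-\beta/\gamma}}.$$
So the $i$-th largest $\omega_{P,j}$ is at most $(\kappa/i)^\beta$. Set $c_0=C\kappa^{-\beta}$ and $\mu_{P,j}=c_0\omega_{P,j}$. In decreasing order, these numbers satisfy $\mu_i\le Ci^{-\beta}$.

**Step 4: The two adversaries.** For the rank-one adversary take $\epsilon_P=c_03^{1-\gamma}P^{1-\beta}/6$. Since $j\le3P$, we have $|\theta_{t,P,j}|\le\mu_{P,j}$. Choose distinct points $y_1,\dots,y_n\in[0,1]\setminus\mathcal A$. Lemma 12 gives continuous orthonormal functions, bounded by $2$, with
$$\phi_{P,j}(a)=x_{P,j}(a)\ \ (a\in\mathcal A),\qquad \phi_{P,j}(y_t)=\theta_{t,P,j}/\mu_{P,j}.$$
The resulting kernel is in $\mathfrak K$, and $\mathcal K(a,y_t)=\ell_t(a)$ by (2). By (1),
$$\mathcal R_n^{\rm one}(\mathcal A)\gtrsim\sqrt n\sum_{P\in\mathcal P}P^{3/2-\beta}\asymp\sqrt n\sum_{j\le m}j^{1/2-\beta}.$$

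For the unit ball adversary, apply Lemma 12 to the points of $\mathcal A$ alone, and let $w_t=\sum_{P,j}\theta_{t,P,j}\phi_{P,j}$. Because $\gamma>1$, there is $c_1=c_1(C,\beta)$ such that
$$\|w_t\|_{\mathcal H}^2=\sum_{P,j}\frac{\theta_{t,P,j}^2}{\mu_{P,j}}\le\frac{36}{c_0}\sum_P\epsilon_P^2P^{\beta-\gamma}\sum_{j\le3P}j^{\gamma-2}\le c_1\sum_P\epsilon_P^2P^{\beta-1}.$$
Put $S=\sum_PP^{2-\beta}\asymp\sum_{j\le m}j^{1-\beta}$ and $\epsilon_P=P^{3/2-\beta}/\sqrt{c_1S}$. Then $\|w_t\|_{\mathcal H}\le1$, and the right side of (1) equals $\frac12\sqrt{nS/c_1}$. ∎

### A.2 Proof of Theorem 4

For the $\sqrt n$ terms, use the single eigenfunction $\phi_1(x)=\sqrt2\cos(\pi x)$ with $\mu_1=C$. Choose $y_t\in\{0,1\}$, or $w_t=\pm\sqrt C\phi_1$, uniformly at random and apply Khintchine's inequality. We turn to the other terms.

**Step 1: Coefficients.** Apply Lemma 11 with $P=n$ and $\chi(v)=\mathbf 1\{v\ge0\}$, and shift the index by one. With $J=2n+2$, this gives functions $f_j,g_j$ bounded by $1$ such that
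$$\mathbf 1\{\iota\ge t\}=\sum_{j=2}^J\frac{12}jf_j(\iota)g_j(t),\qquad 0\le\iota\le n,\quad 1\le t\le n.$$
Let $\mu_j=Cj^{-\beta}$ for $j\le J$. Put
$$b=48\epsilon\log J,\qquad \theta_{t,1}=b,\qquad \theta_{t,j}=12\epsilon g_j(t)/j\quad(j\ge2).$$
Then $\sum_{j\ge2}|\theta_{t,j}|\le b/4$. For a small enough $c_2=c_2(C,\beta)>0$:

- the choice $\epsilon=c_2J^{1-\beta}$ gives $|\theta_{t,j}|\le\mu_j$ for all $j$, and we use it for the rank-one adversary;
- the choice $\epsilon=c_2J^{(1-\beta)/2}$ gives $\sum_j\theta_{t,j}^2/\mu_j\le1$, and we use it for the unit ball adversary.

**Step 2: The kernel.** Fix distinct points $x_z\in(0,1)$ indexed by $z\in\{\pm1\}^n$. Draw $\zeta\in\{\pm1\}^n$ uniformly, and let $\iota(z)$ be the length of the longest common prefix of $z$ and $\zeta$. Prescribe
$$\phi(x_z)=-\big(1,f_2(\iota(z)),\dots,f_J(\iota(z))\big).$$
In the rank-one case, also prescribe $\phi_j(y_t)=\theta_{t,j}/\mu_j$ at $n$ further fixed points of $(0,1)$. Apply the construction in Lemma 12, with tents of a fixed common width that lie inside $(0,1)$. In both cases $\ell_t=\sum_j\theta_{t,j}\phi_j$ is an admissible loss.

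**Step 3: What the player sees.** The number of strings $z$ with a given value of $\iota(z)$ does not depend on $\zeta$. So the matrix $Q$ in Lemma 12 does not depend on $\zeta$. Neither does $\ell_t$ outside the tents around the points $x_z$. On that region $\phi_1\ge-1/2$ and $|\phi_j|\le2$, so $\ell_t\ge-b$.

On the support of the tent $T_z$ around $x_z$,
$$\ell_t(x)=-T_z(x)\big(b+\epsilon\,\mathbf 1\{z_{\le t}=\zeta_{\le t}\}\big).$$
Thus $\ell_1,\dots,\ell_{t-1}$ depend only on $\zeta_{<t}$, and $\zeta_t$ is independent of $a_t$. It follows that $\ell_t(a_t)\ge-b$ with probability at least $1/2$, and $\ell_t(a_t)\ge-b-\epsilon$ always. The action $x_\zeta$ has loss $-b-\epsilon$ in every round, so the expected regret is at least $n\epsilon/2$.

The eigenvalues and the points $y_t$ do not depend on $\zeta$, so announcing them changes nothing. ∎

### A.3 Technical results used in the lower bounds

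**Lemma 11.** Let $\chi:\mathbb Z/2P\mathbb Z\to[-1,1]$ satisfy $\sum_v|\chi(v)-\chi(v-1)|\le4$. There are real functions $f_j,g_j$ bounded by $1$ such that
$$\chi(\iota-i)=\sum_{j=1}^{2P+1}\frac6jf_j(\iota)g_j(i)\qquad\text{for all }\iota,i.$$

*Proof.* Let $\hat\chi$ be the discrete Fourier transform, normalized by $1/(2P)$. Then $|\hat\chi(0)|\le1$. For $1\le k\le P$, summation by parts gives
$$|\hat\chi(k)|\le\frac4{2P\cdot2\sin(\pi k/2P)}\le\frac1k.$$
Hence $\chi(v)=\hat\chi(0)+\sum_{k=1}^Pb_k\cos(\pi kv/P+\vartheta_k)$ with $|b_k|\le2/k$. Give the constant term the index $j=1$. At $v=\iota-i$, the subtraction formula writes the $k$-th cosine as a sum of two products. Give them the indices $2k$ and $2k+1$. For both, $2/k\le6/j$. ∎

**Lemma 12.** Let $x_i$ be finitely many distinct points of $[0,1]$, and let $z_i\in[-1,1]^J$. There are continuous orthonormal functions $\phi=(\phi_1,\dots,\phi_J)$ with $|\phi_j|\le2$ and $\phi(x_i)=z_i$.

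*Proof.* Let $T_i(x)=(1-|x-x_i|/h)_+$ on $[0,1]$. Choose $h$ so small that these tents have disjoint supports, of total length $\tau\le1/(9J^2)$. On each complementary interval $(x',x'')$ put
$$\psi_j(x)=\sqrt{\frac2{1-\tau}}\,\sin\frac{\pi j(x-x')}{x''-x'},$$
and put $\psi_j=0$ on the tents. These functions are continuous and orthonormal, with $|\psi_j|\le3/2$ and $\psi_1\ge0$.

The matrix $Q=\sum_iz_iz_i^\top\int T_i^2$ satisfies $0\preceq Q\preceq\tau JI$. Define
$$\phi=\sum_iT_iz_i+(I-Q)^{1/2}\psi.$$
Then $\int\phi\phi^\top=Q+(I-Q)=I$ and $\phi(x_i)=z_i$. On the tents $|\phi_j|\le1$. Off the tents,
$$\|\phi-\psi\|_2\le\|Q\|_{op}\|\psi\|_2\le\tfrac32\tau J^{3/2}\le\tfrac12.$$
So there $|\phi_j|\le2$ and $\phi_1\ge-1/2$. ∎

## B Regret Bound for Algorithm 1

Fix the loss sequence. Expectations are over the finitely many coins $I_{t,k}$. Let $M_k$ be the final size of $D_k$, and let $\bar M_k=\mathbb EM_k$. Also put $\bar M_0=s_0^{-2}\sum_t\|\ell_t\|_\infty^2\le1$, and
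$$S=\sum_{k=0}^Ls_k\bar M_k.$$

### B.1 Proof of Theorem 6

We first bound the regret in terms of $S$, and then bound $S$. The lemmas used are proved in Appendix B.1.1.

**Step 1: Penalty and stability.** Let $G_t=\sum_{i\le t}\ell_i+\Omega_t$, so that $p_{t+1}$ minimizes $G_t$. We have $G_0\ge0$ and $G_t\ge G_{t-1}+\ell_t$. Write $\Delta_t=p_t-p_{t+1}$. For any action $a$, telescoping gives
$$\sum_t\big(\ell_t(p_t)-\ell_t(a)\big)\le\Omega_n(\delta_a)+\sum_t\Big[\ell_t(\Delta_t)-\big(G_{t-1}(p_{t+1})-G_{t-1}(p_t)\big)\Big].\tag{3}$$
By optimality of $p_t$ and Pinsker's inequality,
$$G_{t-1}(p_{t+1})-G_{t-1}(p_t)\ge\sum_ks_k\sum_{d\in D_k}d(\Delta_t)^2+\mathbf 1\{m<n\}\frac{s_L}2\|\Delta_t\|_1^2.$$
Here the dictionaries are those at the start of round $t$. With the same dictionaries, Update produces the decomposition
$$\ell_t=\sum_kD_ku_{t,k}+\sum_kI_{t,k}r_{t,k}+r_{t,L+1}.$$
We treat its three parts separately.

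- Completing the square gives $(D_ku_{t,k})(\Delta_t)-s_k\sum_{d\in D_k}d(\Delta_t)^2\le\|u_{t,k}\|_2^2/(4s_k)$.
- Since $\|\Delta_t\|_1\le2$, we have $I_{t,k}r_{t,k}(\Delta_t)\le s_{k-1}I_{t,k}+\|r_{t,k}\|_\infty^2/s_{k-1}$.
- If $m<n$, the last part minus the Pinsker term is at most $\|r_{t,L+1}\|_\infty^2/(2s_L)$. If $m=n$, the last part is at most $s_L+\|r_{t,L+1}\|_\infty^2/s_L$.

By Lemma 13(a), the sum of the brackets in (3) has expectation at most $(\Lambda+3)S+ms_L$.

By both parts of Lemma 13, the final dictionaries satisfy
$$\mathbb E\sum_{d\in D_k}\|d\|_\infty^2\le s_k^{-2}\,\mathbb E\sum_t\|r_{t,k}\|_\infty^2\le\Lambda^2\bar M_{k-1}.$$
If $m<n$, then $\log N\le2m$. So $\mathbb E\,\Omega_n(\delta_a)\le\Lambda S+2ms_L$. Altogether,
$$\mathcal R_n\le(2\Lambda+3)S+3ms_L.\tag{4}$$

**Step 2: Summing over levels.** Multiply the inequality of Lemma 14 by $s_k$ and sum over $k=1,\dots,L$. On the right side, $s_l\bar M_l$ receives a coefficient of at most
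$$\sum_{h\ge1}\Lambda^{-h}(9+2h\log\Lambda)<\frac18,$$
so these terms can be absorbed on the left. Since $s\mapsto\log(1+b^2/s^2)$ is decreasing, for every $b\ge0$ we have
$$\sum_ks_k\log\Big(1+\frac{b^2}{s_k^2}\Big)\le\frac\Lambda{\Lambda-1}\int_0^\infty\log\Big(1+\frac{b^2}{s^2}\Big)ds=\frac{\Lambda\pi b}{\Lambda-1}\le4b.$$
Also $\sum_{k\le L}1/s_k\le2/s_L$. The numbers $b_i$ of Lemma 14 satisfy $\sum_{i\le m}b_i\le18\Gamma$, because $i\ge\lfloor i/2\rfloor+1$. Therefore
$$\frac18\sum_{k=1}^Ls_k\bar M_k\le72\,\Gamma+\frac{10\,\mathcal E_m^2}{s_L}.\tag{5}$$

**Step 3: Conclusion.** We have $s_0\bar M_0\le s_0$ and $s_0/(\Lambda m)\le s_L\le s_0/m$. Substituting (5) into (4) proves the first claim. If $s_0\ge\Gamma$, then $s_0^2\ge\mathcal E_0^2\ge\sum_t\|\ell_t\|_\infty^2$ and $m\mathcal E_m^2\le s_0^2$. This gives the second claim. ∎

#### B.1.1 Technical results used in the proof of Theorem 6

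The first lemma records what the sampling rule achieves.

**Lemma 13.**

(a) For $0\le k\le L$, with $u_{t,0}=0$,
$$\mathbb E\sum_t\big(\|u_{t,k}\|_2^2+\|r_{t,k+1}\|_\infty^2\big)\le s_k^2\bar M_k.$$

(b) Let $k\ge1$. If each $X_t\ge0$ is determined before the coin $I_{t,k}$ is drawn, then
$$\mathbb E\sum_{t:\,I_{t,k}=1}\frac{X_t}{g_{t,k}^2}\le\frac1{s_k^2}\,\mathbb E\sum_tX_t.$$

*Proof.* The case $k=0$ of (a) is the definition of $\bar M_0$. For $k\ge1$, condition on everything before the coin and let $q=\min\{1,g_{t,k}^2/s_k^2\}$. The summand in (a) has conditional mean $(1-q)g_{t,k}^2\le s_k^2q$. Summing over $t$ proves (a). Part (b) follows from $q\le g_{t,k}^2/s_k^2$. ∎

The entries of $D_k$ are residuals left by earlier levels, so they need not have small norm in $\mathcal H$. However, they are related to the original losses by a change of basis of determinant one. The next lemma uses this to count them.

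**Lemma 14.** Put $b_i=9\,\mathcal E_{\lfloor i/2\rfloor}/\sqrt i$. For $1\le k\le L$,
$$\frac14\bar M_k\le\sum_{l=1}^{k-1}\big(9+2(k-l)\log\Lambda\big)\bar M_l+\sum_{i=1}^m\log\Big(1+\frac{b_i^2}{s_k^2}\Big)+\frac{5\,\mathcal E_m^2}{s_k^2}.$$

*Proof.* We argue for each outcome of the coins and then take expectations. All dictionaries are the final ones, and coefficient vectors are padded with zeros. Write $M=M_k$.

**Step 1: A large determinant.** Let $d_1,\dots,d_M$ be the entries of $D_k$ in order of insertion. By homogeneity, their normalization gives
$$\min_u\Big\{\|u\|_2^2+\Big\|d_i-\sum_{j<i}u_jd_j\Big\|_\infty^2\Big\}=1.$$
Write $\|f\|_\infty^2=\max_\nu\int f^2d\nu$, where $\nu$ ranges over the weakly compact set of probability measures on $\mathcal A$. The objective is then convex in $u$, affine in $\nu$, and continuous in each. By the minimax theorem there is a probability measure $\nu_i$ for which the minimum is still $1$ with the $L_2(\nu_i)$ norm in place of $\|\cdot\|_\infty$.

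Let $\nu=\frac1M\sum_i\nu_i$, or any probability measure if $M=0$. We view a list of functions as a linear map from Euclidean space to $L_2(\nu)$, and write $*$ for the adjoint.

The matrix $I+MD_k^*D_k$ is the Gram matrix of the vectors $(e_i,\sqrt M\,d_i)\in\mathbb R^M\oplus L_2(\nu)$. Since $M\nu\ge\nu_i$, the $i$-th vector has squared distance at least $2$ from the span of its predecessors. Hence
$$\det(I+MD_k^*D_k)\ge2^M.\tag{6}$$

**Step 2: Returning to the losses.** Let $D=[D_1,\dots,D_k]$. If round $t$ appends an entry at level $l'\le k$, it appends none at earlier levels, so
$$\frac{\ell_t}{g_{t,l'}}=\frac{r_{t,l'}}{g_{t,l'}}+\sum_{l<l'}D_l\frac{u_{t,l}}{g_{t,l'}}.$$
Let $F$ list these left sides, in the order of the entries of $D$. Then $F=D(I+U)$, where $U$ is strictly block upper triangular. Its block $U_{l,l'}$ has columns $u_{t,l}/g_{t,l'}$. In particular, $\det(I+U)=1$.

Let $W$ be the diagonal matrix equal to $\Lambda^{l-k}$ on block $l$, and let $Y=W+WU$. Then
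$$\det(W^2+MD^*D)=\det(Y^\top Y+MF^*F).\tag{7}$$
The left side equals $\det(W)^2\det(I+MDW^{-2}D^*)$. Since $DW^{-2}D^*\succeq D_kD_k^*$, it is at least $\det(W)^2\,2^M$ by (6).

For the right side, use
$$Y^\top Y\preceq\tfrac54W^2+5(WU)^\top WU\preceq\tfrac54\big(I+4(WU)^\top WU\big).$$
Also, $\log\det(I+X+X')\le\operatorname{tr}X+\log\det(I+X')$ for $X,X'\succeq0$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $F$, padded with zeros. Taking logarithms in (7) gives
$$M\log\tfrac85\le\sum_{l=1}^{k-1}\big(\log\tfrac54+2(k-l)\log\Lambda\big)M_l+4\|WU\|_F^2+\sum_i\log(1+M\sigma_i^2).\tag{8}$$

For $l<l'$, the vector $u_{t,l}$ is determined before the coin $I_{t,l'}$. Lemma 13 therefore gives $\mathbb E\|U_{l,l'}\|_F^2\le\Lambda^{2(l'-l)}\bar M_l$. Hence
$$\mathbb E\|WU\|_F^2\le\sum_{1\le l<l'\le k}\Lambda^{2(l'-k)}\bar M_l\le2\sum_{l=1}^{k-1}\bar M_l.\tag{9}$$

**Step 3: Singular values.** Put $Z_j=\sum_{i>j}\sigma_i$. A decomposition as in Definition 5 gives $F=F'+TV$. Here $F'$ has rank at most $j$, the columns of $V$ are the corresponding vectors $v_t/g_{t,l}$, and $Tv=\langle\Psi(\cdot),v\rangle$.

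The Hilbert–Schmidt norm of $T$ satisfies $\|T\|_F^2=\int\|\Psi\|^2d\nu\le1$. By Weyl's inequality, $Z_j$ is at most the trace norm of $TV$, which is at most $\|V\|_F$. Apply Lemma 13(b) at each level $l\le k$, and take the infimum over decompositions. This gives
$$\mathbb EZ_j^2\le\mathcal E_j^2\sum_{l\le k}s_l^{-2}\le\frac{2\,\mathcal E_j^2}{s_k^2}.\tag{10}$$

We now bound the last sum in (8). For $i\le m$, use
$$1+M\sigma_i^2\le\max\Big\{1,\frac M{10i}\Big\}\big(1+10i\sigma_i^2\big),\qquad \sigma_i\le\frac{2Z_{\lfloor i/2\rfloor}}i,$$
together with $\sum_{1\le i\le x}\log(x/i)\le x$ for $x=M/10$. For $i>m$, the inequality $\log(1+y^2)\le y$ for $y\ge0$ gives
$$\sum_{i>m}\log(1+M\sigma_i^2)\le\sqrt M\,Z_m\le\frac M{10}+\frac52Z_m^2.$$
Together,
$$\sum_i\log(1+M\sigma_i^2)\le\frac M5+\sum_{i=1}^m\log\Big(1+\frac{40Z_{\lfloor i/2\rfloor}^2}i\Big)+\frac52Z_m^2.$$
Insert this into (8) and take expectations, using (9), (10) and Jensen's inequality. The lemma follows because $\log\frac85-\frac15>\frac14$ and $8+\log\frac54<9$. ∎

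### B.2 Proofs of Proposition 7 and Corollary 8

*Proof of Proposition 7.* Put $\rho_i=(\sum_t\theta_{t,i}^2)^{1/2}$ and $S_j=\sum_{i>j}\rho_i$. We may assume $S_0<\infty$. If $S_j=0$, then $\mathcal E_j=0$. Otherwise take $h_t=\sum_{i\le j}\theta_{t,i}\phi_i$ and
$$\Psi(a)=\frac{\big(\sqrt{\rho_i}\,\phi_i(a)\big)_{i>j}}{\mathcal B\sqrt{S_j}},\qquad v_t=\mathcal B\sqrt{S_j}\,\Big(\frac{\theta_{t,i}}{\sqrt{\rho_i}}\Big)_{i>j},$$
omitting indices with $\rho_i=0$. Then $\|\Psi(a)\|\le1$ and $\sum_t\|v_t\|^2=\mathcal B^2S_j^2$. So $\mathcal E_j\le\mathcal BS_j$, and
$$\Gamma\le\mathcal B\sum_i\rho_i\sum_{j<\min\{i,m\}}\frac1{\sqrt{j+1}}\le2\mathcal B\sum_i\rho_i\sqrt{\min\{i,m\}}.$$
For a rank-one adversary, $\theta_{t,i}=\mu_i\phi_i(y_t)$, so $\rho_i\le\mathcal B\mu_i\sqrt n$. For a unit ball adversary, $\sum_i\rho_i^2/\mu_i\le n$, and the claim follows by Cauchy–Schwarz. ∎

*Proof of Corollary 8.* Let $s_0$ be the relevant bound of Proposition 7, evaluated at $\mu_j=Cj^{-\beta}$. Theorem 6 gives $\mathcal R_n\le3cs_0$. For $q\in\{1/2,1\}$,
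$$m^q\sum_{j>m}j^{-\beta}\le\frac{m^{1+q-\beta}}{\beta-1}\le\frac1{\beta-1}\sum_{j\le m}j^{q-\beta}.$$
So the terms with $j>m$ change $s_0$ by at most a constant factor. This proves the upper bounds. The lower bounds are Theorem 3. ∎

## C Exponential Weights: Proof of Theorem 10

**Part 1.** Rescaling $\eta$, we may take $C=1$. By Lemma 12 there is a kernel with $\mu_j=j^{-\beta}$ for $j\le n$, together with

- a set $\mathcal A$ of $2^n$ points that $\phi$ maps onto $\{\pm1\}^n$, and
- two further points $y^\pm$ with $\phi(y^\pm)=\pm e_1$.

Put $\eta_0=n^{\beta/(2\beta-1)-1}\le1$.

*Case 1: $\eta\le\eta_0$.* Draw $y$ uniformly from $\mathcal A$ and play it in every round. The best action has total loss $-n\sum_j\mu_j$. Applying Jensen's inequality in each round and telescoping gives
$$\sum_t\ell_t(p_t)\ge-\frac1\eta\log\mathbb E_{a\sim\pi}\,e^{-\eta n\mathcal K(a,y)}.$$
By Jensen's inequality again, the average of the right side over $y$ is at least $-\eta^{-1}\sum_j\log\cosh(\eta n\mu_j)$, whatever the prior. So the average regret is at least $\eta^{-1}\sum_jf(\eta n\mu_j)$, where $f(x)=x-\log\cosh x$.

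The function $f$ is concave and increasing, with $f(0)=0$ and $f(1)>1/2$. The bound is therefore nonincreasing in $\eta$, and it is at least
$$\frac{\lfloor(\eta_0n)^{1/\beta}\rfloor}{2\eta_0}\ge\frac14n^{\beta/(2\beta-1)}.$$

*Case 2: $\eta>\eta_0$.* Write $\phi_1(p_t)=\tanh v_t$, and assume by symmetry that $v_1\in[0,\infty]$. Play $y^+$ if $v_t\ge0$ and $y^-$ otherwise. This sequence can be computed in advance. Playing $y^\pm$ gives the loss $\pm\phi_1$ and the update $v_{t+1}=v_t\mp\eta$. The player's expected loss in round $t$ is $|\tanh v_t|$.

Let $n_0\le n$ be the length of the initial run of $y^+$. From round $n_0$ on, the two points alternate, and each pair of rounds costs the player at least $\tanh(\eta/2)$. An action with $\phi_1=-1$ has total loss at most $-(n_0-1)$. So
$$\mathcal R_n\ge n_0-1+\frac{n-n_0}2\tanh\frac\eta2\ge\frac{n-1}2\tanh\frac{\eta_0}2\gtrsim n^{\beta/(2\beta-1)}.$$

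**Part 2.** Let $J=\lceil n^{1/(2\beta-1)}\rceil$. For each $j\le J$, divide $[-\mathcal B,\mathcal B]$ into at most $3\mathcal B(J/j)^\beta$ intervals of length at most $(j/J)^\beta$. Group the actions by the intervals that contain $\phi_1(a),\dots,\phi_J(a)$, treating absent eigenfunctions as zero. The logarithm of the number of groups is at most $J(\log(3\mathcal B)+\beta)$. Within a group, a rank-one loss varies by at most
$$\mathcal BCJ^{1-\beta}+2\mathcal B^2C\sum_{j>J}j^{-\beta}\lesssim J^{1-\beta}.$$

Let $\pi$ be uniform on one representative from each group. With a tuned step size, exponential weights on $N'$ actions has regret at most $R\sqrt{(n/2)\log N'}$ for losses in an interval of length $R$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Hence
$$\mathcal R_n\lesssim\sqrt{nJ}+nJ^{1-\beta}\lesssim n^{\beta/(2\beta-1)}.\qquad∎$$
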